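\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\begin{document}

\title{On Strongly Damped Electromechanical Switches in Series: One Voltage Step Can Cause $(3^n-1)/2$ Switchings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The closing and opening voltages of a bistable relay are known in closed form. Connecting several coils in series leaves the corresponding current thresholds unchanged, so the static analysis treats the devices as independent. This paper examines how far that prediction holds for the hybrid model with an unsaturated core, viscous damping, and inelastic stops. If the masses satisfy an explicit smallness condition, called strong damping, the thresholds give the exact steady state after every sequence of well-separated nonnegative voltage steps from rest that avoid the thresholds. They do not describe the transient. For every $n\ge2$, we construct a strongly damped series of $n$ devices, identical except for their stops and damping coefficients, in which one voltage step causes at least $(3^n-1)/2$ complete strokes. Each device alone makes exactly one. The construction uses exponentially separated time scales, and an upper bound shows that this is necessary under strong damping. Without strong damping, two devices suffice for a wrong steady state or for arbitrarily many switchings.
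\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{relay} or an on/off valve is usually specified by two numbers: the voltage at which it closes and the lower voltage at which it opens. Ramirez-Laboreo, Sagues, Moya-Lasheras, and Serrano-Seco \cite{source} derived both from a hybrid model of a reluctance actuator. Their expressions involve neither the mass nor the damping of the armature.

These expressions seem to cover series connections as well. At equilibrium the current is the voltage divided by the total resistance, wherever the armatures are. Each device therefore keeps its own two current thresholds, and the static description is a set of independent two-state elements, that is, a Preisach model \cite{preisach,terzi}. However, a closing armature lowers the common current while it moves, and an opening armature raises it. The equilibrium equations contain no trace of this interaction.

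Series connections of other bistable elements have been studied for a long time. With nested and suitably graded characteristics, $n$ tunnel diodes provide $2^n$ stable states \cite{renton,salama}; see \cite{waldmann} for recent work on resonant tunneling diodes. In the quasistatic model of \cite{liu,shohat}, hysteretic springs in series do not interact under force control. Under displacement control, ordinary springs with two equally stiff branches produce avalanches of at most two flips. Those models treat each flip as instantaneous.

Other works address the dynamics. Inertia lowers the pull-in voltage of an electrostatic actuator under a step \cite{flores}, and dynamic driving can reach states that slow driving cannot \cite{lindeman,pinan}. Exponential transients are known in symmetric Hopfield networks, where individually chosen connection weights implement a binary counter \cite{sima}.

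In this paper, we study actuators that share nothing but one current. Theorem~\ref{th:steady} proves that the conditions of \cite{source} predict the steady state under an explicit damping condition, and Theorem~\ref{th:light} shows that this condition cannot be dropped. The main result, Theorem~\ref{th:main}, shows that even under this condition the static analysis can miss exponentially many complete strokes. The count $(3^n-1)/2$ is exponentially larger than the number of open/closed configurations. It is reached under constant voltage, without bounces, and without any overshoot of the current. Theorem~\ref{th:upper} bounds the count by a ratio of time constants. We are not aware of earlier results of this kind for reluctance actuators.

\section{Modeling}

A \emph{string} consists of $n$ devices with their coils in series. Each device follows the basic model of \cite{source}, with viscous damping.

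\subsection{Free motion}

Device $j$ has air gap $z_j\in[z_{1,j},z_{2,j}]$, velocity $v_j$, and stroke $s_j=z_{2,j}-z_{1,j}$. It is \emph{closed} at $z_{1,j}$ and \emph{open} at $z_{2,j}$. Its inductance is
\[
L_j(z)=\frac{N_j^2}{\mathcal R_{0,j}+k_{\mathcal R,j}z},
\]
where $N_j$ is the number of turns, $\mathcal R_{0,j}$ is the reluctance at zero gap, and $k_{\mathcal R,j}$ is its slope. Let $\kappa_j=-L_j'>0$. The spring has stiffness $k_{\mathrm s,j}$ and rest position $z_{\mathrm s,j}$. The current that balances the spring at position $z$ is
\[
\theta_j(z)=\sqrt{2k_{\mathrm s,j}(z_{\mathrm s,j}-z)/\kappa_j(z)}.
\]
Between the stops, the motion is given by
\begin{equation}
m_j\dot v_j+c_jv_j=F_j:=\tfrac12\kappa_j(z_j)\left(\theta_j(z_j)^2-i^2\right),
\label{eq:mech}
\end{equation}
where $i$ is the current and $m_j,c_j>0$.

Let $R$ be the total resistance, $u\ge0$ the supply voltage, and $I=u/R$. With $L=\sum_jL_j(z_j)$, the flux linkage $\lambda=Li$ satisfies
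\begin{equation}
\dot\lambda=R(I-i),
\label{eq:flux}
\end{equation}
or equivalently
\begin{equation}
L\,\frac{di}{dt}=R(I-i)+i\sum_j\kappa_jv_j.
\label{eq:current}
\end{equation}
We always take $i(0)\ge0$, so $i\ge0$ by \eqref{eq:flux}.

The examples use normalized units. For a given device, define
\[
y=\frac{\mathcal R_0+k_{\mathcal R}z}{\mathcal R_0+k_{\mathcal R}z_{\mathrm s}}.
\]
With $y$ as the position, the units of force and current can be chosen so that the spring force is $1-y$ and
\begin{equation}
L_j=2/y,\qquad\kappa_j=2/y^2,\qquad\theta_j=y\sqrt{1-y}.
\label{eq:norm}
\end{equation}
The unit of time can still be used to fix the resistance. The function $\theta_j$ increases up to $y=2/3$, where it equals $i_{\mathrm b}=2/(3\sqrt3)$. This is the bifurcation point $z_{\mathrm b}$ of \cite{source}, whose voltage is denoted by $u_{\mathrm b}$.

Every device is assumed to be in Case~3 of \cite{source}, that is, its whole stroke lies in $y<2/3$. Its opening and closing currents are then
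\[
a_j=\theta_j(z_{1,j})<b_j=\theta_j(z_{2,j}).
\]
Multiplied by the coil resistance, these are the voltages $u_1$ and $u_2$ of \cite{source}. They define the \emph{static rule}: device $j$ ends closed if $I>b_j$, ends open if $I<a_j$, and keeps its state if $a_j<I<b_j$.

\subsection{Motion with stops}

Impacts are inelastic, as in \cite{source}. The velocity $v_j$ is right-continuous and vanishes whenever the armature is at a stop. The armature can remain there during a time interval only if $F_j$ does not pull it away. A \emph{switching} is a complete passage from one stop to the other. All solutions considered start with every armature at rest at a stop.

With the charge $\int i\,dt$ as an extra coordinate, a string under constant voltage is an analytic Lagrangian system with independent unilateral constraints. Such a system has a unique maximal solution, which continues while the state stays bounded \cite{ballard}. Boundedness follows from Lemma~\ref{lem:energy}. The proofs below do not use uniqueness.

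If $t_0\le t$ is the last time at which armature $j$ was at a stop, then
\begin{equation}
v_j(t)=\frac1{m_j}\int_{t_0}^t\exp\!\left(-\frac{c_j(t-t')}{m_j}\right)F_j(t')\,dt'.
\label{eq:vel}
\end{equation}

\begin{lemma}\label{lem:arm}
Suppose that $|F_j|\le\bar F$ at all times. Then $|v_j|\le\bar F/c_j$, and the following hold on any interval $[t_1,t_2]$.
\begin{enumerate}
\item[(i)] If the armature is at a stop at $t_1$ and $F_j$ never points away from that stop, it stays there.
\item[(ii)] $c_j|z_j(t_2)-z_j(t_1)|\le\int_{t_1}^{t_2}|F_j|\,dt+2m_j\bar F/c_j$.
\item[(iii)] If $F_j$ does not vanish and
\[
\int_{t_1}^{t_2}|F_j|\,dt>c_js_j+2m_j\bar F/c_j,
\]
then at $t_2$ the armature is at the stop toward which $F_j$ points.
\end{enumerate}
\end{lemma}

\begin{proof}
The velocity bound and (i) follow from \eqref{eq:vel}. For (ii), take a subinterval with the same end positions, inside which $z_j$ lies strictly between them, and integrate \eqref{eq:mech} over it.

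For (iii), let $F_j<0$ and suppose that the device is not closed at $t_2$. By (i), it is never closed in the interval. After a contact with the open stop, \eqref{eq:vel} gives $v_j\le0$, and the armature cannot rest there. Hence there is at most one such contact, and its velocity jump is nonpositive. Integration of \eqref{eq:mech} gives $m_j\Delta v_j+c_j\Delta z_j\le\int F_j\,dt$, contrary to the hypothesis. The case $F_j>0$ is symmetric.
\end{proof}

By (i) and the continuity of $F_j$, a closed device stays closed while $i>a_j$, and an open device stays open while $i<b_j$.

\begin{lemma}\label{lem:energy}
Under constant voltage, the function
\[
V=\tfrac12L\left[(i-I)^2-I^2\right]+\tfrac12\sum_j\left[m_jv_j^2+k_{\mathrm s,j}(z_{\mathrm s,j}-z_j)^2\right]
\]
is nonincreasing, and $i\to I$. After a finite time, every device with $b_j<I$ remains closed and every device with $a_j>I$ remains open.
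\end{lemma}

\begin{proof}
The first term of $V$ is $\lambda^2/(2L)-I\lambda$. By \eqref{eq:mech} and \eqref{eq:flux}, $V$ decreases at the rate $R(I-i)^2+\sum_jc_jv_j^2$, and impacts only remove further kinetic energy. Thus the state is bounded and $\int_0^\infty(I-i)^2dt<\infty$. By \eqref{eq:current}, $i$ is Lipschitz, so $i\to I$. If $I\notin[a_j,b_j]$, then $F_j$ is eventually bounded away from zero, and Lemma~\ref{lem:arm}(iii) applies.
\end{proof}

\section{Analysis of the Steady State}

Lemma~\ref{lem:energy} says nothing about devices with $a_j<I<b_j$. These hold the memory of the string, and the question is whether the others can disturb them.

\subsection{Strong damping}

Fix a current level $J\ge\max_jb_j$. Let $\bar\kappa_j=\kappa_j(z_{1,j})$ be the largest value of $\kappa_j$, and let $L_{\min}$ be the inductance with all devices open. The string is \emph{strongly damped} at level $J$ if
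\begin{equation}
2\sigma m_j<c_j\ \ \text{for all }j,\quad
\sigma:=\frac{R+2J^2\sum_k\bar\kappa_k^2/c_k}{L_{\min}}.
\label{eq:strong}
\end{equation}
For given values of the other parameters, this holds whenever the masses are small enough. It confines the current as follows.

\begin{lemma}\label{lem:conf}
Assume \eqref{eq:strong}. Let $0\le\alpha<i(0)<\beta\le J$ and $I\in[\alpha,\beta]$. Suppose that each device is of one of these types:
\begin{enumerate}
\item[(A)] it is initially closed and $a_j\le\alpha$;
\item[(B)] it is initially open and $b_j\ge\beta$;
\item[(C)] $[a_j,b_j]\subset[\alpha,\beta]$.
\end{enumerate}
Then $\alpha<i(t)<\beta$ for all $t\ge0$, and devices of types (A) and (B) never move.
\end{lemma}

\begin{proof}
Let $[0,T)$ be the largest interval on which $\alpha<i<\beta$. Devices of types (A) and (B) are at rest on it. Put $d=i-\alpha$. A device of type (C) has $\theta_j\ge\alpha$, so $-F_j\le\bar\kappa_jJd$. By \eqref{eq:vel}, every device satisfies $-v_j\le W_j$ on $[0,T)$, where
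\[
W_j(t)=\frac{\bar\kappa_jJ}{m_j}\int_0^t\exp\!\left(-\frac{c_j(t-t')}{m_j}\right)d(t')\,dt'.
\]
We claim that $W_j<2\bar\kappa_jJd/c_j$ on $[0,T)$ for all $j$. This holds at $t=0$, and both sides are continuous. While it holds, \eqref{eq:current} and $I\ge\alpha$ give $\dot d\ge-\sigma d$ almost everywhere. At a first time of failure $t$, we would thus have $d(t')\le d(t)\exp(\sigma(t-t'))$ for $t'\le t$, and
\[
W_j(t)\le\frac{\bar\kappa_jJ\,d(t)}{c_j-\sigma m_j}<\frac{2\bar\kappa_jJ\,d(t)}{c_j}
\]
for all $j$, a contradiction. Hence $d(t)\ge d(0)\exp(-\sigma t)$ on $[0,T)$.

The same argument applies to $d=\beta-i$, using $F_j\le\bar\kappa_jJd$, $v_j\le W_j$, and $I\le\beta$. Neither margin can vanish in finite time, so $T=\infty$.
\end{proof}

A state is \emph{settled} if all armatures rest at stops, $i>a_j$ for every closed device, and $i<b_j$ for every open device. It is \emph{ordered} if there is no pair with $j$ open, $k$ closed, $a_j<a_k$, and $b_j<b_k$. This restriction is familiar from the Preisach model \cite{terzi}. The state of \emph{rest}, with $i=0$ and all devices open, is settled and ordered.

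\begin{theorem}\label{th:steady}
Let a string be strongly damped at level $J$ and start in a settled, ordered state with $i(0)<J$. Apply a constant $I\in[0,J)$ different from every threshold. Then $I-i$ never changes sign, and devices with $a_j<I<b_j$ never move. For all sufficiently large times, the state is settled and ordered, and its configuration is the one given by the static rule.
\end{theorem}

\begin{proof}
If $I=i(0)$, nothing moves. If $I>i(0)=0$, the current becomes positive before any armature moves, and we restart from such an instant. We may therefore assume that $i(0)>0$.

Let $I>i(0)$. Take $\beta=I$. Let $\alpha$ be the largest $a_k$ among the closed devices with $b_k>I$, or zero if there are none. Every device with $b_j>I$ is of type (A) or (B). A closed device with $b_j<I$ is of type (A) or (C). An open device with $b_j<I$ has $a_j\ge\alpha$ because the state is ordered, so it is of type (C).

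Let $I<i(0)$. Take $\alpha=I$. Let $\beta$ be the smallest $b_k$ among the open devices with $a_k<I$, or $J$ if there are none. Every device with $a_j<I$ is of type (A) or (B). An open device with $a_j>I$ is of type (B) or (C). A closed device with $a_j>I$ has $b_j\le\beta$ because the state is ordered, so it is of type (C).

In both cases $\alpha<i(0)<\beta$, and Lemma~\ref{lem:conf} gives the first two assertions. Lemma~\ref{lem:energy} gives the final configuration and shows that the state becomes settled. If a pair $j,k$ violated the order at the end, we would have $a_j<a_k<I<b_j<b_k$. Neither device would have moved, so the initial state would not have been ordered.
\end{proof}

The theorem can be applied repeatedly. The static rule is thus exact for any sequence of such steps from rest, provided that each step lasts long enough.

A strongly damped device on its own switches exactly once after a step from rest to $I\in(b_1,J)$. To see this, apply Lemma~\ref{lem:conf} with $[\alpha,\beta]=[a_1,I]$ from the instant at which $i$ reaches $b_1$.

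\subsection{Light damping}

Without \eqref{eq:strong}, an armature can push the current below its own opening threshold.

\begin{theorem}\label{th:light}
For each of the following behaviors, there are a string of two devices, a settled and ordered initial state, and a constant voltage that produce it.
\begin{enumerate}
\item[(a)] Device 2 starts closed and ends open, although $a_2<I<b_2$.
\item[(b)] Device 2 switches at least $2M$ times, for any prescribed $M$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $M\ge1$ and consider the linear system
\begin{equation}
\ddot x+c_1\dot x=\sqrt3\,h,\qquad\dot h=1-h-\dot x/\sqrt3,
\label{eq:lin}
\end{equation}
with zero initial conditions. For $c_1=0$, its solution satisfies $h=(2/\sqrt3)\exp(-t/2)\sin(\sqrt3t/2)$ and $\dot x=\sqrt3\int_0^th\,dt'>0$ for $t>0$. By continuity, and since $h>0$ initially, there are $c_1,\delta>0$ and times $0<t_1<\dots<t_{2M}<T$ such that $x>0$ on $(0,T]$ and $(-1)^kh(t_k)>3\delta$. Fix $X>\max_{[0,T]}x$.

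Let device 1 be given by \eqref{eq:norm}, with $m_1=1$ and stops at $y=2/3-\varepsilon$ and $y=2/3-(1+X)\varepsilon$. On this stroke $\theta_1=i_{\mathrm b}+O(\varepsilon^2)$. Take $R=3$ and $I=i_{\mathrm b}+\varepsilon$, and start the device open with $i(0)=b_1-\varepsilon^2$.

Suppose first that it is alone. Write $i=i_{\mathrm b}+\varepsilon h$ and $y=2/3-\varepsilon-\varepsilon x$. The current reaches $b_1$ at a time $O(\varepsilon)$. From then on, the free equations are \eqref{eq:lin} up to terms $O(\varepsilon)$. The current keeps increasing for a time independent of $\varepsilon$, so the armature leaves the stop. Afterwards $x$ is close to the solution of \eqref{eq:lin}. We can therefore fix $\varepsilon$ so that the armature is strictly between the stops from lift-off until $T$, and
\begin{equation}
(-1)^k(i-i_{\mathrm b})>2\delta\varepsilon
\label{eq:osc}
\end{equation}
on a closed interval around each $t_k$. We also require that $a_2:=i_{\mathrm b}-\delta\varepsilon<\min\{a_1,i(0)\}$.

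Add a second device, initially closed, with opening current $a_2$, and keep the total resistance equal to 3. Take $b_2=3I$ for (a) and $b_2=i_{\mathrm b}+\delta\varepsilon$ for (b). Any thresholds $0<a_2<b_2$ can be realized by choosing the current scale and the stops in \eqref{eq:norm}, with $\mathcal R_{0,2}$ small. The initial state is settled and ordered. Choose $c_2$, and then $m_2$, so small that \eqref{eq:osc} and $i\le3I$ imply the hypothesis of Lemma~\ref{lem:arm}(iii) on the odd intervals. In case (b), require this on the even intervals too.

Finally, multiply $L_2$, $k_{\mathrm s,2}$, $c_2$, and $m_2$ by $\eta>0$. This changes neither the thresholds nor the motion of device 2 for a given current. That device rests closed until after the transversal lift-off of device 1. From then until $T$, the variables $(y,v_1,\lambda)$ obey a smooth system in which $L$ is perturbed by $O(\eta)$, whatever device 2 does. By Gronwall's inequality, \eqref{eq:osc} persists for small $\eta$.

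Initially the first term of $V$ is nonpositive, and the spring energy can decrease by only $O(\eta)$. Lemma~\ref{lem:energy} gives $(i-I)^2\le I^2+O(\eta)$, so $i<3I$ at all times. In case (a), device 2 opens by the end of the first interval and never closes again. In case (b), it is alternately open and closed at the ends of the $2M$ intervals.
\end{proof}

\subsection{Discussion}

The switching conditions of \cite{source} do not involve the masses, but their validity for a string does. Inequality \eqref{eq:strong} is sufficient; we do not claim that it is necessary. Under it, a device with $a_j<I<b_j$ is never disturbed. A device with $b_j<I$ is only guaranteed to end closed, and the next section examines what it does before that.

\section{Analysis of the Transient}

In this section the string is strongly damped, starts from rest, and receives one step as in Theorem~\ref{th:steady}. In particular, $0\le i\le I$, and the flux linkage is nondecreasing.

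\subsection{Upper bound}

Let $L_{\max}$ be the inductance with all devices closed, and let $f_j=k_{\mathrm s,j}(z_{\mathrm s,j}-z_{1,j})$ be the largest spring force of device $j$. Define the electrical time constant and the viscous release time by
\[
\tau=L_{\max}/R,\qquad T_j=c_js_j/f_j.
\]

\begin{theorem}\label{th:upper}
Under the assumptions of this section, device $j$ reopens at most $2\tau/T_j$ times. It therefore switches at most $1+4\tau/T_j$ times.
\end{theorem}

\begin{proof}
If $b_j>I$, the device never moves. Otherwise $\theta_j<I$, and
\[
F_j\le\kappa_j\theta_j^2\max\{1-i/\theta_j,0\}\le2f_j(1-i/I).
\]
The last expression is nonnegative, and by \eqref{eq:flux} its integral over $[0,\infty)$ is at most $2f_j\tau$. An opening stroke starts with zero velocity and arrives with nonnegative velocity. By \eqref{eq:mech}, the integral of $F_j$ over it is at least $c_js_j$.
\end{proof}

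\subsection{A string with exponentially many switchings}

The construction places all strokes near a position at which, for fixed flux linkage, the net force on an armature is almost independent of its own position. Each device then acts as a comparator. One sweep of the signal that it receives becomes three sweeps for the next device, which is smaller and faster.

\begin{theorem}\label{th:main}
Fix a coil, a magnetic circuit, and a spring with $\mathcal R_0\le k_{\mathcal R}z_{\mathrm s}/2$. For every $n\ge2$, there are Case~3 stops, damping coefficients, and a common mass for $n$ copies of this device such that the string is strongly damped and has the following property. After a step from rest to any voltage $u$ with
\[
R\max_jb_j<u\le2nu_{\mathrm b},
\]
device $j$ switches at least $3^{j-1}$ times, for $j=1,\dots,n$. The total is at least $(3^n-1)/2$ and at most $2^{O(n)}$. Each device, supplied alone with $u/n$, switches exactly once.
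\end{theorem}

Both parameter sets tabulated in \cite{source} satisfy the condition on $\mathcal R_0$.

\begin{proof}
\emph{1) Parameters.} Use \eqref{eq:norm}, with resistance 2 per coil. Then $R=2n$ and $I\le2i_{\mathrm b}<1$. In terms of $p_j=1/y_j$, all devices have the balance current
\[
\theta(p)=p^{-3/2}(p-1)^{1/2},
\]
and Case~3 means $p_j>3/2$. Let
\begin{gather*}
p_*=\frac{3n-2}{2n-2},\qquad r_j=\frac{25^{-j}}{4n},\qquad C=2\cdot10^4,\\
c_j=\frac{r_j}{n^2C^j},\qquad 0<m_j=m\le\frac{c_n^2r_n}{400n}.
\end{gather*}
Write $p_j=p_*+q_j$. Place the open stop at $q_j=-r_j$ and the closed stop at $q_j=r_j$. The largest threshold is then $b_1=\theta(p_*-r_1)$.

Since $p_*-3/2=1/(2n-2)$ and $r_1=1/(100n)$, we have $3/2<p_j<2.1$. All devices are thus in Case~3. Their gaps are positive, because $z=0$ corresponds to $y\le1/3$. Moreover,
\[
\tfrac13<\theta(p_j)<\tfrac25,\quad 0.4r_j\le s_j\le r_j,\quad\sum_{k>j}r_k\le\frac{r_j}{24}.
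\]

With $J=1$, the bounds $\bar\kappa_j<9$ and $L_{\min}>3n$ give $\sigma\le55/c_n$, so \eqref{eq:strong} holds. The same bound on $\sigma$ holds for each device alone, which proves the last assertion. By Theorem~\ref{th:steady}, $0\le i<1$. Lemma~\ref{lem:arm} therefore applies with $\bar F=5$.

\emph{2) Forces.} Let $P=\sum_kp_k$ and $\theta_*=\theta(p_*)$. We have
\[
-\theta'(p)=\frac{2p-3}{2p^{5/2}(p-1)^{1/2}},\qquad-\frac{np_*\theta'(p_*)}{\theta_*}=1.
\]
For $|q|\le r_1$ and any possible value of $P$, it follows that
\begin{equation}
P\left(1-\frac{\theta(p_*+q)}{\theta_*}\right)=\gamma q,\qquad|\gamma-1|\le\frac1{20}.
\label{eq:gamma}
\end{equation}
Indeed, the mean value theorem gives
\[
\gamma=\frac{2p-3}{2p_*-3}\cdot\frac{P}{np_*}\cdot\left(\frac{p_*}{p}\right)^{5/2}\left(\frac{p_*-1}{p-1}\right)^{1/2}
\]
for some $p$ with $|p-p_*|\le r_1$. The first factor is within $0.02$ of one, and each of the other three is within $0.009$ of one.

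Define the signals
\[
g_0=\frac{Pi}{\theta_*}-np_*,\qquad g_j=g_{j-1}-q_j.
\]
Since $\lambda=2Pi$, equation \eqref{eq:flux} gives $0\le\dot g_0\le3n$. Also $g_n=P(i/\theta_*-1)$. By \eqref{eq:mech} and \eqref{eq:gamma},
\begin{equation}
F_j=-w_jD_j,\qquad D_j=g_n+\gamma_jq_j,
\label{eq:force}
\end{equation}
where $|\gamma_j-1|\le1/20$ and
\[
w_j=\frac{p_j^2\,(i+\theta(p_j))\,\theta_*}{P}\in\left[\frac1{9n},\frac2n\right].
\]
Finally, $D_j-g_{j-1}=(\gamma_j-1)q_j-\sum_{k>j}q_k$, so
\begin{equation}
|D_j-g_{j-1}|\le r_j/10.
\label{eq:comp}
\end{equation}

\emph{3) Each device is a comparator.} We claim that, at every time $t$,
\begin{equation}
\frac{r_j}2\le|g_{j-1}(t)|\le\frac{3r_j}2
\ \Longrightarrow\ q_j(t)=r_j\operatorname{sgn}g_{j-1}(t).
\label{eq:claim}
\end{equation}
Take such a $t$. Since $g_{j-1}(0)<-2$, there is a last time $t_0<t$ at which $|g_{j-1}(t_0)-g_{j-1}(t)|=r_j/4$. On $[t_0,t]$, the signal $g_{j-1}$ has constant sign and $r_j/4\le|g_{j-1}|\le7r_j/4$. Hence $|g_n|\le3r_j$ there.

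We first bound $t-t_0$ from below. For $k<j$, equation \eqref{eq:force} gives $|D_k|\le2r_k$ and $|F_k|\le4r_k/n$ on this interval. Since $|\Delta q_k|\le5|\Delta y_k|$, Lemma~\ref{lem:arm}(ii) yields
\begin{align*}
|q_k(t)-q_k(t_0)|&\le\frac{20r_k}{nc_k}(t-t_0)+\frac{50m}{c_k^2}\\
&\le20nC^k(t-t_0)+\frac{r_j}{8n}.
\end{align*}
Summing over $k<j$ and adding the change in $g_0$, we obtain
\begin{align*}
\frac{r_j}4&\le\Big(3n+20n\sum_{k=1}^{j-1}C^k\Big)(t-t_0)+\frac{r_j}8\\
&\le21nC^{j-1}(t-t_0)+\frac{r_j}8.
\end{align*}
Thus $t-t_0\ge r_j/(168nC^{j-1})$.

By \eqref{eq:comp}, $D_j$ has the sign of $g_{j-1}$ on $[t_0,t]$, and $|D_j|\ge r_j/8$. Therefore $|F_j|\ge r_j/(72n)$, and
\[
\int_{t_0}^t|F_j|\,dt'\ge\frac{C}{12096}\,c_jr_j>1.6\,c_jr_j>c_js_j+\frac{10m}{c_j}.
\]
Lemma~\ref{lem:arm}(iii) now proves \eqref{eq:claim}.

\emph{4) Counting.} Call a time interval a \emph{$j$-sweep} if $g_{j-1}\le-3r_j/2$ at one end and $g_{j-1}\ge3r_j/2$ at the other. During an upward $j$-sweep, take the first times at which $g_{j-1}$ reaches each of the four values below. These times occur in the order shown, and \eqref{eq:claim} determines $q_j$ and $g_j$ at each of them:
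\[
\begin{array}{c|rrrr}
g_{j-1}/r_j&-3/2&-1/2&1/2&3/2\\\hline
q_j/r_j&-1&-1&1&1\\
g_j/r_j&-1/2&1/2&-1/2&1/2
\end{array}
\]
For a downward sweep, the table is read from right to left. In either case device $j$ switches at least once. Since $r_j/2\ge3r_{j+1}/2$, the last row shows that, for $j<n$, the interval contains three $(j+1)$-sweeps with disjoint interiors.

It remains to find one $1$-sweep. Initially $g_0=-np_*$. By Lemma~\ref{lem:energy}, all devices end closed and $i\to I>b_1$. Applying \eqref{eq:gamma} with $q=-r_1$ and the final value of $P$ gives
\[
\lim_{t\to\infty}g_0=P\left(\frac I{\theta_*}-1\right)+\sum_kr_k\ge1.95\,r_1.
\]
Hence a $1$-sweep exists. By induction, there are $3^{j-1}$ $j$-sweeps with disjoint interiors, which proves the lower bound.

Finally, $\tau\le2.1$ and $T_j\ge0.4c_jr_j=2^{-O(n)}$. Theorem~\ref{th:upper} gives the upper bound.
\end{proof}

\subsection{Discussion}

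Nested thresholds of graded size are the idea behind the $2^n$ states of tunnel-diode chains \cite{renton,salama}, and \eqref{eq:claim} is the rule of a stage in a ripple analog-to-digital converter. If the flips were instantaneous and sequential, one would expect binary counting, which takes $2^{n+1}-n-2$ flips. The base 3 comes from the finite duration of a stroke. The smaller devices run through their sequence before device $j$ moves, in the opposite direction while it moves, and once more after it lands.

The constants have not been optimized, and the example is not a description of commercial relays. By Theorem~\ref{th:upper}, any strongly damped family with exponentially many switchings after a step from rest needs an exponentially large ratio $\tau/\min_jT_j$. The same theorem gives a design condition under its hypotheses: if $T_j>2\tau$, then device $j$ makes at most one complete stroke.

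\section{Conclusions}

We have studied how far the switching conditions of \cite{source} extend to devices in series, for the unsaturated model with viscous damping and inelastic stops. Under strong damping they give the exact steady state after well-separated steps from rest. Even then, they can predict $n$ switchings where at least $(3^n-1)/2$ occur. Without strong damping, the predicted steady state itself can be wrong for two devices.

We have not shown that the base 3 is optimal. It is also open whether the number of switchings of a strongly damped string is bounded by a function of $n$ alone. Magnetic saturation and elastic bounces are not covered by the proofs.

\end{document}
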